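# Backtrack Bandits That Stop Exploring: When the Played Arm Can Converge Almost Surely

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bandit algorithm *settles* if, with probability one, the mean reward of the arm it plays tends to the maximum. We determine when this is possible under Gaussian noise. *i)* For an arbitrary class of Hölder rewards on a compact metric space, with unknown exponents and constants, we give a necessary and sufficient condition. Whenever some algorithm settles, a backtracking search does. For σ-compact classes, the condition says that the rewards near a peak reveal whether it is global. *ii)* For classes of analytic rewards on a cube that are σ-compact in $C^\infty$ and have quadratic growth, an exact series test identifies the attainable almost sure rates $r_t$, among those with $r_t\ge t^{-\alpha}$ for some $\alpha<1/4$. For polynomials of degree $D\ge3$ it reads $\sum_t r_t^{2D}=\infty$. For the Gaussian kernel it excludes every polynomial rate. *iii)* On an interval, strict unimodality alone allows almost sure convergence to the peak. In higher dimension, continuity, a single peak and a minimum slope do not. *iv)* For isotropic kernels with a positive nonincreasing spectral density, settling is possible exactly when a logarithmic integral diverges.**

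***Index Terms*—multi-armed bandits, almost sure convergence, backtracking, unimodal, kernel bandits**

## I. Introduction

A controller that tunes a live system is judged on the settings that it actually deploys. A cloud orchestrator, for example, should eventually stop giving a client far too few resources. Doing so more and more rarely is a weaker promise.

Kunne, Maggi, Cohen and Xu [1] raise this concern for unimodal bandits on an interval. They reject the doubling trick because its restarts keep degrading the service, and they ask for an anytime algorithm whose played arm converges in probability. Their answer, LSE-backtrack, extends the elimination method of [2] with a step that undoes wrong decisions.

Convergence in probability needs no unimodality, however. For any continuous reward with a unique maximizer, one can explore at random with slowly vanishing probability and otherwise play a consistent estimate of the best arm (see [3]). Such a learner still returns to bad arms forever. The failure bounds in [1] are summable, which points to what backtracking really offers: *almost sure* convergence, after finitely many excursions.

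Almost sure convergence does need structure. It is already impossible with two unrelated Gaussian arms, because finitely many samples never exclude an arm with certainty. A learner that stops exploring must detect its past mistakes using only the arms that it still plays. We ask which reward classes allow this, and how quickly the played arm can then converge.

**Main contributions.** *i)* Theorem 1 characterizes the classes on which some algorithm settles. It covers every class contained in a countable union of compact sets of continuous functions, and it shows that a backtracking search always suffices. If the class is itself such a union, the criterion becomes a simple condition on pairs of functions (Corollary 1.1). *ii)* Theorem 2 gives an exact test for the attainable rates above $t^{-\alpha}$, $\alpha<1/4$, for σ-compact smooth classes with quadratic growth and finite contact orders. For polynomial rewards it also gives the trade-off between this rate and regret exponents above $1/2$. *iii)* Theorem 3 solves the problem of [1] almost surely and without their slope assumption, and shows that the analogous statement fails from dimension two on. *iv)* Theorem 4 decides the question for isotropic kernels with a positive nonincreasing spectral density. All guarantees are asymptotic, and we make no claim of computational efficiency.

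**Paper organization.** Sections II and III contain the model and earlier work. The algorithm and the characterization are in Section IV, and the rates are in Section V. Section VI treats unimodal, kernel and cloud problems. Proofs are collected in the Appendix.

## II. Our model

The arms form a compact metric space $\mathcal X$. The space $C(\mathcal X)$ of continuous real functions carries the supremum norm. We write $f^*=\max f$ and $\|f\|_A=\sup_A|f|$.

The learner knows a class $\mathcal F\subset C(\mathcal X)$ containing the mean reward $f$. At step $t$ it chooses $x_t$ by a measurable, possibly randomized, rule based on the past. It then observes
$$Y_t=f(x_t)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. We denote the law of $(x_t,Y_t)_{t\ge1}$ by $P_f$.

The algorithms that we construct need less. It suffices that, given the past and $x_t$, the noise is centered with variance at most an unknown constant $\sigma^2$.

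**Assumption 1.** *There are known compact sets $K_1\subset K_2\subset\cdots$ in $C(\mathcal X)$ with $\mathcal F\subset\bigcup_nK_n$.*

By the Arzelà–Ascoli theorem, every class of Hölder functions satisfies Assumption 1, with no bound on exponents or constants. If the $K_n$ can be chosen with $\mathcal F=\bigcup_nK_n$, the class is *σ-compact*. Finite-dimensional linear models and reproducing kernel Hilbert spaces (RKHS) of continuous kernels are σ-compact.

**Problem.** *Decide whether some algorithm* settles *on $\mathcal F$, meaning that*
$$P_f\big(f(x_t)\to f^*\big)=1\qquad\text{for all } f\in\mathcal F.$$

Equivalently, for each $\varepsilon>0$, only finitely many pulls are $\varepsilon$-suboptimal. If $f$ has a unique maximizer $x^*$, this means $x_t\to x^*$ almost surely.

## III. Related works

Stochastic approximation [4], [5] converges almost surely under regularity and drift conditions. For unimodal bandits, the methods of [2], [6] are tuned to a known horizon. LSE-backtrack [1] is anytime but uses a known minimum slope. Backtracking on a tree to repair noisy decisions goes back at least to [7]. These works give sufficient conditions for particular models.

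The obstacle is the incomplete learning of Rothschild [8]. In structured bandits, the logarithmic term of the regret is governed by alternatives that agree with the truth at its optimal arm [9], [10], and regret can sometimes be bounded when there are none [9], [11]. Closest to our question, Slivkins, Xu and Zuo [12] characterize when the greedy algorithm has sublinear regret on a finite class, with extensions to infinite ones. We borrow their term *decoy*, and Corollary 1.1 is a local counterpart of their self-identifiability condition. Our question concerns all algorithms and almost sure behavior. On a continuum, its answer depends on whole neighborhoods of the peak.

Uniform last-iterate guarantees [13] control every played arm with probability $1-\delta$. We study $\delta=0$, where both the feasible classes and the rates change.

Cover [14] and Dembo and Peres [15] study which hypotheses can be decided from passive samples with finitely many errors. The semicontinuity in Theorem 1 plays the role of the $F_\sigma$ condition in [15]. The extra difficulty here is that the learner must progressively give up its sources of data.

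Finally, hiding a better point between queries is a standard argument in noiseless optimization [16], and we adapt it in Theorem 3. Spectral decay is also known to affect the consistency of noiseless expected improvement [17], [18].

## IV. Tree-backtrack

### A. From LSE-backtrack to exploration budgets

LSE-backtrack samples inside its current interval and at two points just outside. On a unimodal function, these nearby samples expose an interval that has lost the peak. Some local evidence of this kind is necessary, by the following standard adaptive form of Kakutani's theorem [19].

**Lemma 1.** *Fix an algorithm and $g,h\in C(\mathcal X)$. Let $A$ be an event on which $\sum_t(g(x_t)-h(x_t))^2<\infty$. If $P_h(A)>0$, then $P_g(A)>0$.*

To measure the available evidence, define the level sets
$$L_0(h)=\mathcal X,\qquad L_k(h)=\{x: h(x)\ge h^*-2^{-k}\}\quad(k\ge1).$$
*Budgets* are lower semicontinuous maps $N_k:C(\mathcal X)\to[1,\infty]$, for $k\ge0$. With the convention $\infty\cdot0=0$, put
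$$I(h,g)=\sum_{k\ge0}N_k(h)\,\|g-h\|_{L_k(h)}^2 .$$

**Definition 1.** *Budgets are* safe *for $\mathcal F$ if, for all $g\in\mathcal F$ and $h\in C(\mathcal X)$,*
$$I(h,g)<\infty\quad\Longrightarrow\quad h^*=g^*\ \text{ and }\ N_k(h)<\infty\text{ for all }k.\tag{1}$$

One can read $h$ as a belief, and $N_k(h)$ as the number of pulls that its holder will spend in $L_k(h)$ before retreating to $L_{k+1}(h)$. Then $I(h,g)$ bounds the evidence collected against $h$ when the truth is $g$. Safety asks that a belief which may escape refutation has the right optimal value and does not stall. Taking $h=g$ shows that safe budgets are finite on $\mathcal F$.

### B. Tree-backtrack: Algorithm description

Given budgets, we build a tree. A node $v$ of depth $k$ has a set of hypotheses $H_v$ and a region
$$U_v=\bigcup_{h\in H_v}L_k(h).$$
The root has depth $0$, hypotheses $\bigcup_nK_n$ and region $\mathcal X$.

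To form the children of $v$, consider for each integer $n\ge1$ the compact set
$$H_v\cap K_n\cap\{N_k\le n\}.$$
Write it as a union of finitely many compact pieces of diameter at most $2^{-k}/n$, counting an empty set as one piece. Each piece defines a child $w$, with $H_w$ equal to the piece and $n_w=n$. List the children so that each one appears infinitely often, and treat the copies as distinct nodes. Note that $H_w\subset H_v$ and $U_w\subset U_v$.

**Algorithm 1** Tree-backtrack

Start with $v$ at the root. In round $j=1,2,\dots$:

1. Let $w$ be the next untried child of $v$, and set $\delta_j=2^{-j}/n_w$.
2. Choose a finite $G\subset U_v$ such that each $x\in U_v$ has an $x'\in G$ with $|u(x)-u(x')|\le\delta_j$ for all $u\in K_j$.
3. Pull each arm of $G$ exactly $\lceil j^2|G|/\delta_j^2\rceil$ times. A function *fits* if it is within $\delta_j$ of the sample mean at every arm of $G$.
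4. If $v$ is not the root and no member of $H_v$ fits, move to the parent of $v$. {*Backtrack*}
5. Otherwise, move to $w$ if some member of $H_w$ fits, and stay at $v$ if none does. {*Shrink or wait*}

The set $G$ exists because $K_j$ is equicontinuous. No horizon is used.

### C. Tree-backtrack: Almost sure convergence

**Theorem 1.** *Under Assumption 1, some algorithm settles on $\mathcal F$ if and only if $\mathcal F$ has safe budgets. In that case Tree-backtrack, run with any safe budgets, settles on $\mathcal F$. The "only if" part holds without Assumption 1.*

For σ-compact classes the budgets can be eliminated from the statement. Call $h$ a *local decoy* for $g$ if $h=g$ on a neighborhood of $\operatorname{argmax}h$ and $h^*<g^*$.

**Corollary 1.1.** *If one member of $\mathcal F$ is a local decoy for another, no algorithm settles on $\mathcal F$. If $\mathcal F$ is σ-compact and contains no such pair, some algorithm does.*

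For general classes, the absence of decoys is not enough.

**Example 1.** Take two arms and a set $A\subset[0,1]$. Let $\mathcal F$ consist of the mean vectors $(\theta,-1)$ for $\theta\in A$ and $(\theta,2)$ for $\theta\in[0,1]\setminus A$. No member is a local decoy for another. Yet settling is possible if and only if $A$ is a countable union of closed sets. So it is possible when $A$ is the set of rationals, and impossible when $A$ is the set of irrationals.

## V. Exact almost sure rates

A settling learner keeps checking its choice from an ever smaller neighborhood. If that neighborhood shrinks too fast, the total evidence is finite. We show that, for smooth classes and above the scale $t^{-1/4}$, this is the only limit on the speed.

Let $\mathcal X=[0,1]^d$. We say that $f$ has *quadratic growth* if there are a point $x_f$ and $c_f>0$ such that $f^*-f(x)\ge c_f|x-x_f|^2$ on $\mathcal X$. If $x_g\ne x_f$, the *contact order* $m(f,g)$ is the order of vanishing of $g-f$ at $x_f$. Let $M(\mathcal F)$ be the set of contact orders of such pairs in $\mathcal F$.

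**Assumption 2.** *The class $\mathcal F$ is an increasing union of compact subsets $K_n$ of $C^\infty(\mathcal X)$. Its members have quadratic growth, and all contact orders are finite.*

Finiteness is automatic for functions that are real-analytic on a neighborhood of the cube. A positive sequence $r_t\to0$, not necessarily monotone, is *attainable* if some algorithm satisfies
$$P_f\big(|x_t-x_f|\le r_t\text{ for all large }t\big)=1\qquad\text{for all }f\in\mathcal F.$$

**Theorem 2.** *Let Assumption 2 hold.*

*(a) Any algorithm that settles on $\mathcal F$ satisfies $\sum_t|x_t-x_f|^{2m(f,g)}=\infty$ $P_f$-almost surely, for all $f,g\in\mathcal F$ with $x_f\neq x_g$.*

*(b) Suppose that $r_t\to0$, and that $r_t\ge t^{-\alpha}$ for some $\alpha<1/4$ and all large $t$. Then $(r_t)$ is attainable if and only if*
$$\sum_t r_t^{2m}=\infty\qquad\text{for every }m\in M(\mathcal F).\tag{2}$$

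Write $R_T=\sum_{t\le T}(f^*-f(x_t))$ for the regret.

**Corollary 2.1.** *Let $\mathcal P_D$ be the polynomials of degree at most $D$ with quadratic growth, where $D\ge3$. Let $\mathcal G$ be the functions with quadratic growth in the RKHS of the kernel $e^{-|x-y|^2/2}$. Let $(r_t)$ be as in Theorem 2(b).*

*(a) On $\mathcal P_D$, the rate $(r_t)$ is attainable if and only if $\sum_tr_t^{2D}=\infty$.*

*(b) On $\mathcal G$, it is attainable if and only if $\sum_tr_t^{m}=\infty$ for every $m$.*

*(c) Let $a>0$ and $1/2<b<1$. Consider algorithms that almost surely achieve $|x_t-x_f|=O(t^{-a})$ on all of $\mathcal P_D$, and $R_T=O(T^b)$ whenever $x_f$ is interior. One exists if and only if*
$$a\le\frac1{2D}\qquad\text{and}\qquad b\ge(2D-2)a.$$

Thus $(t\log t)^{-1/(2D)}$ is attainable on $\mathcal P_D$, while $(t\log^2t)^{-1/(2D)}$ is not. On $\mathcal G$, the rate $1/\log t$ is attainable and no power of $t$ is.

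For comparison, suppose that bounds on the curvature and noise are known, and that a failure probability $\delta>0$ is allowed. The tracking routine in the proof of Theorem 2 then gives $O(t^{-\beta})$ for any $\beta<1/4$, whatever the degree. Removing the last $\delta$ changes the exponent.

## VI. Unimodal, kernel and cloud bandits

### A. Unimodal rewards

On a general arm space, call $f$ *unimodal* if every set $\{f\ge c\}$ is connected. Flat parts are allowed.

**Theorem 3.**

*(a) The constant budgets $N_k=4^k$ are safe for the continuous unimodal functions. Hence, on any compact metric space, one algorithm settles on all Hölder unimodal functions.*

*(b) On $[0,1]$, one algorithm achieves $x_t\to x^*$ almost surely for every $f$ that is strictly increasing on $[0,x^*]$ and strictly decreasing on $[x^*,1]$. Here $f$ need not be continuous.*

*(c) Let $d\ge2$. No algorithm settles on the class of continuous functions $f$ on $[0,1]^d$ that have a point $x^*$ with*
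$$\limsup_{y\to x}\frac{f(y)-f(x)}{|y-x|}\ge1\qquad\text{for all }x\ne x^*.\tag{3}$$
*All these functions are unimodal.*

Condition (3) is a version in $d$ dimensions of the slope assumption of [1]. Parts (a) and (c) together show that Assumption 1 cannot be removed from Theorem 1.

### B. Kernel rewards

Consider a stationary kernel on $\mathbb R^d$ with integrable spectral density $S(|\omega|)$, where $S:[0,\infty)\to(0,\infty)$ is nonincreasing. Its RKHS consists of the continuous $u\in L^2$ with $\int|\hat u(\omega)|^2/S(|\omega|)\,d\omega<\infty$.

**Theorem 4.** *Let $\mathcal F$ be the restriction to $[0,1]^d$ of this RKHS, or of a closed ball of positive radius centered at zero. Some algorithm settles on $\mathcal F$ if and only if*
$$\int_1^\infty\frac{\log(1/S(s))}{s^2}\,ds=\infty.\tag{4}$$

So settling is possible for the Gaussian kernel, although its functions can have many local maxima. It is impossible for every Matérn kernel.

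### C. Cloud resource allocation

In the model of [1], allocating $x\in[0,1]$ against a random request $r$ has mean reward $f(x)=-x-\gamma\Pr(r>x)$. The noise is bounded, so our positive results apply.

If $r$ has a bounded density and $f$ is unimodal, Theorem 3(a) gives a settling algorithm. Unimodality can also be replaced by a model of the demand. Suppose that $r$ is a finite Gaussian mixture with an unknown number of components. The rewards then form a σ-compact class of analytic functions, and Corollary 1.1 applies.

The measured reward in [1] is only approximately unimodal. Under Gaussian noise, that property alone supports no such guarantee. For any $\varepsilon>0$, the Lipschitz functions within $\varepsilon$ of a unimodal one include a small bump, and also that bump together with a higher one elsewhere. The first is a local decoy for the second.

## VII. Conclusion

Under Assumption 1, a learner can stop exploring exactly when the class has safe budgets, and backtracking then suffices. For σ-compact classes this means that no peak of one member is locally indistinguishable from a false peak of another. Unimodality and analyticity are two different reasons for this to hold. Under Assumption 2, contact orders determine the attainable rates above $t^{-\alpha}$, $\alpha<1/4$. Faster rates, contact of infinite order, and a characterization without Assumption 1 are not covered here.

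## VIII. Appendix

### A. Proof of Lemma 1

Put $u_t=g(x_t)-h(x_t)$ and $\xi_t=Y_t-h(x_t)$. The likelihood ratio of $P_g$ to $P_h$ on the first $n$ steps is
$$Z_n=\exp\Big(\sum_{t\le n}u_t\xi_t-\tfrac12\sum_{t\le n}u_t^2\Big).$$
Under $P_h$ it is a nonnegative martingale, with a limit $Z_\infty$. The martingale $\sum u_t\xi_t$ converges almost surely where $\sum u_t^2<\infty$, so $Z_\infty>0$ almost surely on $A$.

Fatou's lemma gives $P_g(B)\ge E_h[Z_\infty\mathbb 1_B]$ for events $B$ depending on finitely many steps. The monotone class theorem extends this to all events. Take $B=A$. □

### B. Proof of Theorem 1

**Sufficiency.** Let $g\in\mathcal F$ be the true reward. Call a round *accurate* if $g$ fits. By Chebyshev's inequality, round $j$ is inaccurate with probability at most $\sigma^2/j^2$. So almost surely all rounds after some $j_0$ are accurate. Fix such a run.

If round $j>j_0$ is played at $v$, and $g,h\in K_j$, then the choice of $G$ gives
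$$h\text{ fits}\quad\Longrightarrow\quad\|g-h\|_{U_v}\le4\delta_j.\tag{5}$$
Call a node *permanent* if the algorithm visits it and never backtracks from it. The root is permanent.

*Step 1: every permanent node has a permanent child.* Suppose that a permanent node $v$ of depth $k$ has none. Then infinitely many rounds are played at $v$, and all its children are tried.

There is an $h\in H_v$ with $h=g$ on $U_v$. At the root, take $h=g$. Elsewhere, each round at $v$ supplies a fitting member of the compact set $H_v$. For large $j$ we have $H_v\cup\{g\}\subset K_j$, so by (5) any limit point of these members will do.

The budgets $N_0(h),\dots,N_{k-1}(h)$ are finite because $h\in H_v$. The terms of $I(h,g)$ with index at least $k$ vanish because $L_k(h)\subset U_v$. Hence $I(h,g)<\infty$, and (1) gives $N_k(h)<\infty$.

It follows that $h\in H_w$ for infinitely many children $w$. Take one that is tried after round $j_0$. Since $h=g$ on $U_v\supset U_w$, the function $h$ fits in that round and in every later round played at $w$. So $w$ is permanent, a contradiction.

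*Step 2: the limiting belief is correct.* Step 1 gives an infinite path $v_0,v_1,\dots$ of permanent nodes. The sets $H_{v_k}$, $k\ge1$, are nested, compact and nonempty, so they share a point $h$. Put $n_k=n_{v_{k+1}}\ge N_k(h)$.

Node $v_{k+1}$ was entered in a round $j>k$ played at $v_k$, in which a member of $H_{v_{k+1}}$ fitted. For large $k$, (5) and the bound on diameters yield
$$\|g-h\|_{U_{v_k}}\le5\cdot2^{-k}/n_k.\tag{6}$$
Therefore $I(h,g)<\infty$, and $h^*=g^*$.

Each $x\in U_{v_k}$ lies in $L_k(h')$ for some $h'$ with $\|h'-h\|\le2^{1-k}$. Thus $h(x)\ge h^*-5\cdot2^{-k}$, and (6) gives $g(x)\ge g^*-10\cdot2^{-k}$ for large $k$. Once $v_k$ is entered, all pulls lie in $U_{v_k}$. Hence $g(x_t)\to g^*$.

**Necessity.** Fix an algorithm that settles on $\mathcal F$. For a sequence $s=(n_0,\dots,n_{k-1})$ of positive integers, define
$$E_s(h)=\{x_t\in L_{i+1}(h)\text{ for all }i<k\text{ and }t>n_i\},$$
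$$C_s=\{h\in C(\mathcal X):P_h(E_s(h))\ge p_k\},\qquad p_k=\tfrac12+2^{-k-1}.$$
For the empty sequence, $C_s=C(\mathcal X)$.

*Step 1: $C_s$ is closed.* Let $h_l\to h$ with $h_l\in C_s$, and fix $T$ and $\varepsilon>0$. For large $l$, the event $E_s(h_l)$ is contained in
$$E^{T,\varepsilon}=\{h(x_t)\ge h^*-2^{-i-1}-\varepsilon\text{ for all }i<k,\ n_i<t\le T\}.$$
By Pinsker's inequality, the laws of the first $T$ steps under $h_l$ and $h$ are within $\sqrt T\|h_l-h\|/2$ in total variation. So $P_h(E^{T,\varepsilon})\ge p_k$. Let $\varepsilon\downarrow0$ and $T\to\infty$.

*Step 2: integer budgets satisfying (1).* Recursively, let $n_k(h)$ be the least $n$ such that $h\in C_{(n_0(h),\dots,n_{k-1}(h),n)}$. Set $n_k(h)=\infty$ if there is no such $n$, or if an earlier value is infinite. Suppose that $g\in\mathcal F$ and
$$\sum_kn_k(h)\|g-h\|^2_{L_k(h)}<\infty.\tag{7}$$

Assume first that some $n_k(h)$ is infinite. Take the least such $k$, and put $s=(n_0(h),\dots,n_{k-1}(h))$. By (7), $g=h$ on $L_k(h)$, and in particular $g^*\ge h^*$. On $E_s(h)$ we have $g(x_t)=h(x_t)$ for all large $t$. The algorithm settles on $g$, so Lemma 1 shows that $g(x_t)\to g^*$ holds $P_h$-almost surely on $E_s(h)$. There $h(x_t)\to h^*$ as well. Consequently, as $n\to\infty$,
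$$P_h(E_{(s,n)}(h))\uparrow P_h(E_s(h))\ge p_k>p_{k+1}.$$
This contradicts $n_k(h)=\infty$.

So all $n_k(h)$ are finite. The decreasing intersection $E$ of the corresponding events $E_s(h)$ has $P_h(E)\ge1/2$. On $E$, at most $n_k(h)$ pulls fall in $L_k(h)\setminus L_{k+1}(h)$. Every other pull is a maximizer of $h$, where $g=h$ by (7). Hence on $E$ we have $\sum_t(g-h)^2(x_t)<\infty$ and $g(x_t)\to h^*$. Lemma 1 gives $P_g(E)>0$, so $g^*=h^*$.

*Step 3: semicontinuity.* If $n_k(h)=\infty$, set $N_k(h)=\infty$. Otherwise, let $\mathcal R_k(h)$ be the finite set of rejected sequences $(n_0(h),\dots,n_{i-1}(h),n)$, with $i\le k$ and $n<n_i(h)$. Let $N_k(h)$ be the largest of the numbers
$$n_0(h),\dots,n_k(h)\qquad\text{and}\qquad 1/\operatorname{dist}(h,C_s),\quad s\in\mathcal R_k(h),$$
where an empty $C_s$ contributes $0$. By Step 1, $N_k$ is finite exactly when $n_k$ is. Since $N_k\ge n_k$, property (1) is inherited.

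Let $h_l\to h$. After passing to a subsequence, we may assume one of two cases.

In the first, $h_l$ and $h$ have the same $(n_0,\dots,n_k)$. Then $N_k(h_l)\to N_k(h)$.

In the second, they first differ at a fixed index $i\le k$, after a common prefix $s$ with finite entries. For each $n<n_i(h)$, closedness gives $h_l\notin C_{(s,n)}$ for large $l$. If $n_i(h)=\infty$, then $N_k(h_l)\ge n_i(h_l)\to\infty$. If $n_i(h)<\infty$, then eventually $n_i(h_l)>n_i(h)$. So $h_l$ rejects a set that contains $h$, and $N_k(h_l)\ge1/\|h_l-h\|\to\infty$.

Thus $N_k$ is lower semicontinuous. □

### C. Proof of Corollary 1.1 and Example 1

Suppose that $h\in\mathcal F$ is a local decoy for $g\in\mathcal F$. By compactness of $\mathcal X$, $g=h$ on $L_k(h)$ for large $k$. Safe budgets would be finite at $h$, so $I(h,g)<\infty$. This contradicts (1).

Now let $\mathcal F=\bigcup K_n$ contain no such pair. For $k\ge1$ put
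$$\eta_k=1\wedge\inf\{\|g-h\|_{L_k(h)}:g,h\in K_k,\ g^*\ge h^*+1/k\}.$$
If $\eta_k=0$, a convergent minimizing sequence yields $g,h\in K_k$ with $g^*\ge h^*+1/k$ and $g=h$ on the open set $\{h>h^*-2^{-k}\}$. That would be a local decoy, so $\eta_k>0$.

Set $\eta_0=1$ and $N_k(h)=\eta_k^{-2}\inf\{n:h\in K_n\}$. These maps are lower semicontinuous. Let $g\in\mathcal F$ and $I(h,g)<\infty$. Then $h=g$ or $N_0(h)<\infty$. Either way $h\in\mathcal F$, and its budgets are finite. Moreover $\|g-h\|_{L_k(h)}=o(\eta_k)$, so $h^*\le g^*<h^*+1/k$ for large $k$. The budgets are safe.

For Example 1, let $h_\theta=(\theta,-1)$. Given safe budgets, $N_0(h_\theta)$ is finite for $\theta\in A$. For $\theta\notin A$, the quantity $I(h_\theta,(\theta,2))=9N_0(h_\theta)$ must be infinite. So $A=\bigcup_n\{\theta:N_0(h_\theta)\le n\}$, a union of closed sets.

Conversely, let $A$ be an increasing union of closed sets $A_n$. For every $k$, let $N_k(h)$ be the least $n$ with $h\in(A_n\times\{-1\})\cup([0,1]\times\{2\})$, or $\infty$ if there is none. If $g\in\mathcal F$ and $I(h,g)<\infty$, then $h$ lies in one of these sets and agrees with $g$ at the best arm of $h$. This forces $g^*=h^*$. □

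### D. Proof of Theorem 2

Taylor's theorem gives $|g(x)-f(x)|\le C|x-x_f|^{m(f,g)}$. If the series in (a) converged with positive $P_f$-probability, Lemma 1 would give $P_g(x_t\to x_f)>0$, which is impossible. This proves (a) and the necessity of (2).

For sufficiency, assume $M(\mathcal F)\ne\emptyset$, since otherwise the peak is known. We use the maximum norm on $\mathbb R^d$. Fix $\beta\in(\alpha,1/4)$. For any positive $r_t\to0$ satisfying (2), we construct an algorithm such that, for every true reward $g\in\mathcal F$, almost surely
$$|x_t-x_g|\le r_t+O(t^{-\beta}).\tag{8}$$
Applying it to $r_t/(2\sqrt d)$ proves the theorem.

Stage $k$ consists of the steps $2^k\le t<2^{k+1}$ and starts with a center $z_k$. The half of these steps with the largest $r_t$ are *probing* steps, and the others are *tracking* steps. The series (2) still diverge over the probing steps alone. Early stages are played arbitrarily, so we may assume $r_t\le1$.

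*Step 1: tracking.* Put $\rho_i=2^{-\beta i}$. In stage $k$, the routine $\mathrm{Zoom}(z,i)$ lays a uniform grid of $(2k+1)^d$ points, faces included, on the box $\{x\in\mathcal X:|x-z|\le\rho_i\}$. It pulls each point $\lceil k^{d+8}\rho_i^{-4}\rceil$ times and returns one with the best sample mean.

A *normal* stage sets $z_{k+1}=\mathrm{Zoom}(z_k,k)$. A *restart* stage obtains $z_{k+1}$ by applying Zoom with $i=0,1,\dots,k$, each time around the previous output. As $4\beta<1$, either stage needs $o(2^k)$ pulls. Spare tracking steps play $z_k$.

By Chebyshev's inequality, the probability that some mean in stage $k$ errs by more than $(\rho_i/k)^2$ is $O(k^{-3})$. Almost surely this happens in only finitely many stages.

Suppose $|z-x_g|\le\rho_i$. Some grid point is within $\rho_i/k$ of $x_g$ and shares every coordinate of $x_g$ that equals $0$ or $1$. The linear Taylor term at $x_g$ vanishes for this point, so its gap is at most $C(\rho_i/k)^2$. With accurate means, the output $z'$ therefore satisfies
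$$c_g|z'-x_g|^2\le(C+2)(\rho_i/k)^2.$$
For large $k$ this gives $|z'-x_g|\le\rho_{i+1}$. Since $\rho_0=1$, almost surely for all large $k$,
$$\text{stage $k$ is a restart, or }|z_k-x_g|\le\rho_k\quad\Longrightarrow\quad|z_{k+1}-x_g|\le\rho_{k+1}.\tag{9}$$

*Step 2: separation.* Let $J^mf(x)=(\partial^\nu f(x)/\nu!)_{|\nu|\le m}$, also with the maximum norm. The map $f\mapsto x_f$ is continuous on $\mathcal F$, so
$$\Pi_j=\{(h,u)\in K_j^2:|x_h-x_u|\ge1/j\}$$
is compact. The open sets $\{J^mh(x_h)\ne J^mu(x_h)\}$, for $m\in M(\mathcal F)$, increase with $m$ and cover $\Pi_j$. Hence there are $m_j\in M(\mathcal F)$ and $\eta_j\in(0,1/j]$ such that
$$(h,u)\in\Pi_j,\ |x-x_h|\le\eta_j\quad\Longrightarrow\quad|J^{m_j}h(x)-J^{m_j}u(x)|>2\eta_j.\tag{10}$$

*Step 3: probing.* Group the stages into deterministic blocks $k_j\le k<k_{j+1}$, chosen below. Only the first stage of a block can be a restart. So the centers $z_k$ with $k_j<k\le k_{j+1}$ lie within $e_j=\sum_{k>k_j}\rho_k$ of $\hat z_j=z_{k_{j+1}}$.

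At a probing step of stage $k$, play $x_t=z_k+r_t(V_t-z_k)$, with $V_t$ uniform on $\mathcal X$. Fix block $j$ and write $m=m_j$. For $|\nu|\le m$, let $Q_{\nu,z}$ be the polynomial of degree at most $m$ with
$$E\big[Q_{\nu,z}(V_t)(V_t-z)^{\nu'}\big]=\mathbb 1\{\nu'=\nu\}\qquad\text{for all }|\nu'|\le m.$$
The Gram matrix of these monomials is positive definite and continuous in $z$. So the $Q_{\nu,z}$ exist and are uniformly bounded on $\mathcal X$.

Put $W_{t,\nu}=r_t^{-|\nu|}Q_{\nu,z_k}(V_t)Y_t$. By Taylor's theorem, there is a constant $A_j$ with the following properties whenever $g\in K_j$:

- given the past, the mean of $W_{t,\nu}$ is within $A_jr_t$ of $\partial^\nu g(z_k)/\nu!$;
- its conditional variance is at most $A_j(1+\sigma^2)r_t^{-2m}$;
- the map $J^mg$ is $A_j$-Lipschitz.

Let $\Sigma_j$ be the sum of $r_t^{2m}$ over the probing steps of block $j$ outside its first stage. Let $\hat J_j$ be the average of the vectors $(W_{t,\nu})_\nu$ over these steps, with weights $r_t^{2m}/\Sigma_j$. Each coordinate of $\hat J_j-J^mg(\hat z_j)$ is a martingale sum of variance at most $A_j(1+\sigma^2)/\Sigma_j$, plus a remainder of size at most
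$$A_j\Big(e_j+\sup_{t\ge2^{k_j}}r_t\Big).$$

Choose the $k_j$ recursively, so large that this remainder is at most $\eta_j/2$, that $e_j\le\eta_j$, and that $\Sigma_j\ge j^2(m_j+1)^dA_j/\eta_j^2$. The first two conditions only require $k_j$ to be large. By (2), the third only requires $k_{j+1}$ to be large. Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely for all large $j$,
$$|\hat J_j-J^{m_j}g(\hat z_j)|\le\eta_j.\tag{11}$$

*Step 4: backtracking.* Block $j$ *passes* if some $h\in K_j$ satisfies $|x_h-\hat z_j|\le\eta_j$ and $|J^{m_j}h(\hat z_j)-\hat J_j|\le\eta_j$. The next block starts with a restart if and only if block $j$ fails.

Consider only blocks late enough that $g\in K_j$ and that (9) and (11) hold. If one of them fails, then after the restart $|z_k-x_g|\le\rho_k$ for all later $k$. Since $\rho_{k_{j+1}}\le e_j\le\eta_j$, all later blocks pass with $h=g$.

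So in every case all sufficiently late blocks pass. Then $z_k$ converges to some $z$, with $|z_k-z|=O(\rho_k)$. By (10) and (11), the witness $h$ of a late block satisfies $|x_h-x_g|<1/j$. Thus $|\hat z_j-x_g|\le2/j$, and $z=x_g$.

In a normal stage, every pull is within $\max(r_t,\rho_k)$ of $z_k$. This proves (8). □

### E. Proof of Corollary 2.1

In both linear spaces, closed balls are compact in $C^\infty(\mathcal X)$ and consist of entire functions. Quadratic growth with $c_f\ge1/n$ is a closed condition. So Assumption 2 holds.

Let $z=(1/4,\dots,1/4)$, and let $u\in[-1/4,3/4]$ be the first coordinate of $x-z$. Consider the pairs
$$f=-|x-z|^2,\ \ g=f+\lambda u^D\qquad\text{and}\qquad f=e^{-|x-z|^2/2},\ \ g=(1+\lambda u^m)f,$$
with $m\ge1$. The second $g$ is a combination of derivatives of the kernel, so it lies in the RKHS.

On $[-1/4,3/4]$, both $u^D$ and $u^me^{-u^2/2}$ have their only maximum at $3/4$, with positive derivative there. The variables separate, so for large $\lambda$ each $g$ has quadratic growth at $(1,1/4,\dots,1/4)$.

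Hence $M(\mathcal G)$ contains every $m\ge1$. Also $\max M(\mathcal P_D)=D$, since a nonzero polynomial of degree at most $D$ cannot vanish to a higher order. Parts (a) and (b) follow.

For (c), Theorem 2(a) gives $\sum_t|x_t-z|^{2D}=\infty$ under $f=-|x-z|^2$. This forces $a\le1/(2D)$. The steps $2^k\le t<2^{k+1}$ contribute $O(2^{-(2D-2)ak}R_{2^{k+1}})$ to the series, which forces $b\ge(2D-2)a$.

Conversely, choose $\alpha<1/4$ above both $a$ and $(1-b)/2$. Set $r_t=t^{-a}$ at the times $t=\lceil i^{1/(2Da)}\rceil$, $i\ge1$, and $r_t=t^{-\alpha}$ otherwise. Then $\sum r_t^{2D}=\infty$, so $(r_t)$ is attainable. For an interior peak,
$$R_T=O\Big(\sum_{t\le T}r_t^2\Big)=O\big(T^{1-2\alpha}+T^{(2D-2)a}\big)=O(T^b).\qquad\square$$

### F. Proof of Theorem 3

**(a)** Let $g$ be continuous and unimodal, with $I(h,g)<\infty$. For large $k$, the number $e_k=\|g-h\|_{L_k(h)}$ is below $2^{-k-1}$. The connected set $A=\{g\ge h^*-2^{-k-1}\}$ then contains $\operatorname{argmax}h$, and
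$$A\cap L_k(h)=A\cap\{h>h^*-2^{-k}\}.$$
This set is nonempty, closed and open in $A$, so it equals $A$. Thus $L_k(h)$ contains the maximizers of both functions, and $|g^*-h^*|\le e_k\to0$. Now apply Theorem 1.

**(b)** The state is a pair $(k,z)$, initially $(1,0)$. Its window is
$$W=\{x\in2^{-k}\mathbb Z\cap[0,1]:|x-z|\le7\cdot2^{-k}\}.$$
In round $j$, pull each arm of $W$ exactly $j^4$ times. Let $A$ be the set of arms whose sample mean is within $2/j$ of the best one.

If $A$ has diameter above $2^{-k}$, keep the state. Otherwise pick $z'\in A$ and make a decision: advance to $(k+1,z')$ if $|z'-z|\le5\cdot2^{-k}$, and return to $(1,0)$ if not. Sampling until the arms separate is in the spirit of the sequential tests of [6].

By Chebyshev's inequality, almost surely all means are within $1/j$ of the truth in all late rounds. Consider only those rounds. Then $A$ contains a best arm $b$ of $W$, and only arms whose value is within $4/j$ of $f(b)$. A window has at most two best arms, which are adjacent. So every state eventually leads to a decision.

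Call a state *good* if $|z-x^*|\le4\cdot2^{-k}$. The initial state is good. If the algorithm advances, then $|b-z|\le6\cdot2^{-k}$, so the grid neighbors of $b$ lie in $W$. Unimodality gives $|b-x^*|\le2^{-k}$, and the new state is good. Thus every decision leads to a good state.

From a good state we have $|b-z|\le4\cdot2^{-k}$, so the decision is to advance. Hence $k\to\infty$, and $|x_t-x^*|\le11\cdot2^{-k}\to0$.

**(c)** Under (3), $x^*$ is the only local maximizer. A component of $\{f\ge c\}$ that meets $\{f>c\}$ contains a local maximizer, hence contains $x^*$. Any point other than $x^*$ with $f=c$ is a limit of points with $f>c$. So $\{f\ge c\}$ is connected.

Let $z$ be the center of the cube and $h(x)=-|x-z|$, which satisfies (3). Suppose that an algorithm settles on $h$. Write $x=z+rv$ with $|v|=1$. For each $t$, only countably many open rays from $z$ contain $x_t$ with positive probability. As $d\ge2$, some ray, with direction $u$, is $P_h$-almost surely never played.

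For $i\ge1$, the shell $2^{-i-1}\le r\le2^{-i}$ almost surely receives finitely many pulls, none on this ray. So there is $b_i>0$ such that, with probability at least $1-2^{-i-1}$, none of these pulls has $|v-u|<b_i$.

Let $\psi(r)=\min(r,1/2-r)$. Choose a continuous positive $b$ on $(0,1/2)$ with $b\le\psi$, and with $b\le b_i$ on shell $i$. Define
$$g(z+rv)=-r+2\psi(r)\Big(1-\frac{|v-u|}{b(r)}\Big)_+\qquad(0<r<1/2),$$
and $g=h$ elsewhere. Then $g$ is continuous and $g\ge h$. It satisfies (3) with $x^*=z+u/4$:

- On the ray with $0\le r<1/2$, moving toward $x^*$ gives slope $1$ or $3$.
- Off the ray and where $g>h$, rotating $v$ toward $u$ gives slope at least $2\psi/b\ge2$.
- At all other points, $g=h$, and moving toward $z$ gives slope at least $1$.

With $P_h$-probability at least $1/2$, all pulls fall where $g=h$, and $x_t\to z$. By Lemma 1 this event has positive probability under $g$. But $g(z)=0<g^*=1/4$, so the algorithm does not settle on $g$. □

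### G. Proof of Theorem 4

Closed RKHS balls are compact in $C(\mathcal X)$, so Corollary 1.1 applies. We use Levinson's theorem in the following form [20, Ch. VII]. If $\mu$ is a finite complex measure on $\mathbb R$ with
$$\int_1^\infty s^{-2}\log\frac1{|\mu|([s,\infty))}\,ds=\infty,$$
and its Fourier transform vanishes on an interval, then $\mu=0$.

*Suppose that (4) holds.* Let $u$ in the RKHS vanish near a point $x_0$. For a smooth mollifier $\phi$ with small support, $v=u*\phi$ also vanishes near $x_0$. The Cauchy–Schwarz inequality gives
$$\int_{|\omega|\ge s}|\hat v|\le\sqrt{S(s)}\,\|\hat\phi\|_2\Big(\int|\hat u|^2/S\Big)^{1/2}.$$
The restriction of $v$ to any line through $x_0$ is therefore the Fourier transform of a measure with tails $O(\sqrt{S(s)})$. By Levinson's theorem, $v=0$. Shrinking the mollifier gives $u=0$. So two members of $\mathcal F$ that agree on an open set are equal, and there are no local decoys.

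*Suppose that (4) fails.* We use the classical construction of [21]. Put $n_i=\lceil\log(1/S(2^{i+1}))\rceil$, which is positive for large $i$. Monotonicity gives $\sum_in_i2^{-i}<\infty$.

Convolve, over all $i\ge i_0$, $n_i$ copies of the uniform law on $[-a_i,a_i]^d$, where $a_i=e\sqrt d\,2^{-i}$. For large $i_0$, the resulting law has arbitrarily small support. On $2^i\le|\omega|<2^{i+1}$, with $i\ge i_0$, its Fourier transform has modulus at most $e^{-n_i}\le S(|\omega|)$. So it has a continuous density $u$ that lies in the RKHS.

Take translates $u_1,u_2$ of $u$ with disjoint supports inside the cube. For small $\varepsilon>0$, both $\varepsilon u_1$ and $\varepsilon(u_1+2u_2)$ belong to $\mathcal F$. The first is a local decoy for the second. □
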